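\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator*{\pr}{\mathbf{Pr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Par}{\mathrm{Par}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\va}{\mathbf{a}}

\title{Smoothed Agnostic Learning Is Hard Below Two Moments}
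\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a Gaussian marginal, halfspaces can be agnostically learned to any constant accuracy in polynomial time. The smoothed model of Chandrasekaran, Klivans, Kontonis, Meka and Stavropoulos extends this to all light-tailed marginals. It was not known whether the tail assumption is needed, or whether a few bounded moments would do.

We show that tractability ends immediately below the Gaussian. For every $\alpha<2$ there is a symmetric $\alpha$-stable marginal on $\R^d$ under which learning a single halfspace to constant excess error has complexity $\exp((\log d)^{1+\Omega(1)})$. This holds in the standard agnostic model and for every constant amount of smoothing. The bound is unconditional for statistical query algorithms, and it holds for all algorithms unless learning parity with noise (LPN) can be solved in time $2^{n^{1-\Omega(1)}}$.

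We also locate the number of moments needed in the target direction for smoothed learning with low noise. The threshold is one for a halfspace and two for an intersection of two parallel halfspaces. Above it the problem is in polynomial time, and below it even weak learning is hard.

Our main tool is that, for every $p<2$, the parity indicator on $n$ bits is close in $L_p$ to the \emph{absolute value} of a polynomial of degree $n^{1-\Omega(1)}$.
\end{abstract}

\section{Introduction}

An agnostic learner receives examples from a distribution $D$ on $\R^d\times\{\pm1\}$ and must predict almost as well as the best concept in a class $\mathcal F$. With no assumption on the marginal $D_\x$, this is intractable even for halfspaces, under standard assumptions \cite{Dan16,DKMR22,Tie23}. If $D_\x$ is Gaussian, polynomial regression achieves excess error $\epsilon$ in time $d^{\poly(1/\epsilon)}$ \cite{KKMS08}. Much work has gone into finding out which properties of the Gaussian this result depends on.

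\paragraph{The Smoothed Model}
Chandrasekaran, Klivans, Kontonis, Meka and Stavropoulos \cite{CKKMS24} showed that light tails are the only property needed, provided that the benchmark is slightly perturbed.

\begin{definition}[Smoothed Optimality \cite{CKKMS24}]
For $\sigma\ge0$, the smoothed error of a concept $f$ is $\err_\sigma(f)=\pr[f(\x+\sigma\z)\neq y]$, where $(\x,y)\sim D$ and $\z$ is an independent standard Gaussian vector. Let $\opt_\sigma=\inf_{f\in\mathcal F}\err_\sigma(f)$. A $\sigma$-smoothed learner outputs a hypothesis $h$ with $\pr_D[h(\x)\ne y]\le\opt_\sigma+\epsilon$.
\end{definition}

The case $\sigma=0$ is ordinary agnostic learning. For classes closed under translation we have $\opt_0\le\opt_\sigma$, so smoothing only makes the task easier.

\paragraph{The Role of the Tails}
For constant $\sigma$ and $\epsilon$, the algorithm of \cite{CKKMS24} learns concepts of constant intrinsic dimension and surface area in polynomial time, under any strictly sub-exponential marginal. Its analysis uses the tails only in the subspace on which the target depends. The authors ask for the weakest assumption on the marginal that permits efficient learning. Koehler and Wu \cite{KW25} weakened the assumption to Carleman's condition.

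Polynomial approximation is known to fail for heavier tails \cite{BS15}, but this rules out only one algorithm. The known lower bounds for smoothed learning \cite{CKKMS24,DK26} are polynomial in $d$ when the other parameters are constant. Diakonikolas and Kane \cite{DK26} ask whether heavy-tailed inputs admit strong lower bounds.

\begin{center}
\emph{Is smoothed agnostic learning still tractable when the marginal has polynomial tails?}
\end{center}

We show that it is not, even under the stable laws, which are the closest heavy-tailed relatives of the Gaussian.

\subsection{Our Results}

We consider two classes of intrinsic dimension one: \emph{halfspaces} $\sign(\vu\cdot\x-a)$ and \emph{slabs} $\sign(|\vu\cdot\x-a|-b)$. The negative region of a slab is an intersection of two parallel halfspaces. We call the unit vector $\vu$ the \emph{direction} of the concept. Learners may be improper and must succeed with probability $2/3$.

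\begin{definition}[Hard Tasks]\label{def:hard}
A learning task is \emph{hard} if there is a constant $c>0$ such that the following hold for $\mathcal T=\exp((\log d)^{1+c})$ and all large $d$.
\begin{enumerate}
\item Every statistical query (SQ) algorithm for the task makes more than $\mathcal T$ queries or uses tolerance below $1/\mathcal T$.
\item Any algorithm for the task with runtime $\mathcal T$ yields an algorithm with runtime $2^{n^{1-c}}$ for $n$-dimensional LPN at some constant noise rate.
\end{enumerate}
\end{definition}

The best known runtime for LPN with constant noise is $2^{O(n/\log n)}$ \cite{BKW03}.

\subsubsection{Main Results: Hardness under Heavy Tails}

A random vector $\x$ is \emph{symmetric $\alpha$-stable} if every projection $\vv\cdot\x$ is distributed as a multiple of the variable with characteristic function $e^{-|t|^\alpha}$. The multiple is called the \emph{scale} along $\vv$. For $\alpha=2$ these are the centered Gaussians. For $\alpha<2$ every projection has finite moments of all orders below $\alpha$, and its shape tends to the Gaussian one as $\alpha\to2$.

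\begin{theorem}[Stable Marginals]\label{thm:stable}
Fix $0<\alpha<2$, $\sigma\ge0$ and $1\le C<2$. There are a constant $\epsilon>0$ and, for every large $d$, a symmetric $\alpha$-stable distribution $D_\x$ on $\R^d$ such that achieving error $C\cdot\opt_\sigma+\epsilon$ for halfspaces under $D_\x$ is hard. For slabs the same holds for every constant $C\geq 1$.

Hardness persists if the learner knows $D_\x$, and if the benchmark is restricted to directions along which $D_\x$ has scale $\Theta_\alpha(1)$.
\end{theorem}

At $\alpha=2$, both tasks are solvable in polynomial time with $C=1$, for every covariance matrix and every constant $\epsilon$ \cite{KKMS08}. Thus $\alpha=2$ is the only index at which all stable marginals are tractable. As far as we know, Theorem~\ref{thm:stable} is new also for $\sigma=0$. The distribution-free reductions \cite{Dan16,DKMR22,Tie23} give no control on the tails of the target's projection.

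Our second result determines the critical number of moments when the noise is low. Call $D$ a \emph{$(p,\sigma,\eta)$-instance} for a class if some concept $f$ in the class, with direction $\vu$, satisfies
\[
\E|\vu\cdot\x|^p\le1\qquad\text{and}\qquad\err_\sigma(f)\le\eta .
\]

\begin{theorem}[Moment Thresholds]\label{thm:threshold}
Let $k=1$ for halfspaces and $k=2$ for slabs. Fix $\eta\in(0,1/2)$ and $0<\sigma\le(32\log(6/\eta))^{-1/2}$.
\begin{enumerate}
\item If $0<p<k$, then achieving error $1/2-1/d$ on $(p,\sigma,\eta)$-instances is hard.
\item If $p>k$, then error $O(\sigma^{-k}\eta^{1-k/p})+\epsilon$ can be achieved on $(p,\sigma,\eta)$-instances in time $\poly(d,1/\epsilon)$.
\end{enumerate}
\end{theorem}

For the largest allowed $\sigma$, the first term of the error in Part~2 tends to zero with $\eta$. So the two parts describe a transition in a single problem. Part~2 is a standard use of the hinge loss and is included to show that Part~1 is sharp.

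Both lower bounds rest on an approximation theorem for the parity function $\Par(z)=z_1\cdots z_n$.

\begin{theorem}[Parity as an Absolute Value]\label{thm:parity}
For every $1\le p<2$ there is $c>0$ such that, for all large $n$, some real polynomial $H$ on $\{\pm1\}^n$ of degree at most $n^{1-c}$ satisfies
\[
\big\|\,|H|-\ind\{\Par=1\}\,\big\|_p\le n^{-c}.
\]
\end{theorem}

The range of $p$ is optimal. If $\deg H<n/2$, then $H^2$ has the same mean on even and odd inputs, so the $L_2$ error is at least $1/2$.

The closest earlier result is the recent disproof \cite{Heat26}, for $1<p<2$, of the heat smoothing conjecture of Mendel and Naor \cite{MN14}. It shows that in $L_p$, high-degree functions can behave as if their degree were much lower. We do not claim that phenomenon as new. For Theorem~\ref{thm:parity} we need an extreme form of it, in which one Boolean function lies at both ends of the spectrum (Proposition~\ref{prop:both}). Our proof of this is self-contained.

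\subsubsection{Applications}

In \cite{CKKMS24}, smoothed learning is used to obtain algorithms under margin, under Gaussian-smoothed marginals \cite{KKM13}, and under anti-concentration \cite{GKK23}. Each of these algorithms also assumes light tails. None of the three conditions compensates for infinite variance.

\begin{corollary}\label{cor:apps}
Fix $0<p<2$ and $\gamma>0$. Each of the following tasks is hard for halfspaces at some constant excess error, even if the benchmark is restricted to directions with $\E|\vu\cdot\x|^p=O(1)$:
\begin{enumerate}
\item competing with the best halfspace, where points within distance $\gamma$ of its boundary count as its mistakes;
\item agnostic learning under a marginal that has been convolved with $\mathcal N(0,\gamma^2I)$, and is therefore anti-concentrated in every direction.
\end{enumerate}
\end{corollary}

\subsection{Technical Overview}

\paragraph{From Parities to Halfspaces}
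As in Daniely's reduction \cite{Dan16}, we map a parity example to its vector of low-degree monomials, so that polynomials become linear functions. Daniely interpolates parity on the middle layers of the cube, and his polynomial is uncontrolled elsewhere. This cannot be repaired, since parity is orthogonal to every polynomial of lower degree and so has no $L_1$ approximation.

Instead we factor parity as $fg$, where $f$ and $g$ are Boolean functions that each have a low-degree $L_p$ approximation. Then $|f+g|/2$ is the indicator that $\Par=1$. Orthogonality is not violated, because the product of the two approximations converges only in $L_{p/2}$, and $p/2<1$.

\paragraph{A Constant-Factor Saving}
The function $\prod_{j\le M}(1+iy_j)/\sqrt2$ has almost all its Fourier weight near level $M/2$, and it depends only on $t=\sum_jy_j$. We take its $L_2$ approximation for a slightly \emph{smaller} cube and read it as a polynomial in $t$. The error on the larger cube is then confined to the far tails of $t$, which $L_p$ discounts when $p<2$. This gives degree $(1-\beta)M/2$. It is a discrete form of a familiar fact in weighted approximation: changing $p$ rescales a Gaussian weight (see \cite{Lub07}).

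\paragraph{Amplification by a Random Walk}
We use a Boolean version of this function as a selector. Each of its monomials chooses one of two functions on every block of variables. In $L_2$ this choice behaves like a fair coin, while in $L_p$ it can be given a bias of $-\beta$.

We stack $L$ levels of selectors and include a variable when the coins above it sum to more than $-\beta L/2$. Fair coins include almost every variable, and biased coins include almost none. The result is a function $g$ that is almost as sensitive as parity and yet has low $L_p$ degree. Then $f=g\cdot\Par$ has low influence, so it also has low degree. This step is in the spirit of Valiant's probability amplification \cite{Val84}.

\paragraph{Making the Marginal Stable}
A stable vector is a sum of jumps indexed by a Poisson process \cite{LWZ81}. We let every jump point along a random monomial vector, and we hide the parity example in the largest jump. Large values of a stable variable come from a single jump. The $L_p$ bound with $p>\alpha$ ensures that the other jumps do not drown it out.

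\section{Preliminaries and Notation}

\paragraph{Notation}
Logarithms are natural and $\sign(0)=1$. Norms of functions on a cube are taken under the uniform measure. We write $\chi_S(z)=\prod_{i\in S}z_i$, and $I(f)=\sum_S|S|\hat f(S)^2$ for the total influence. As usual for continuous distributions, we count real arithmetic and sampling from standard univariate laws at unit cost. The runtime of a learner also bounds the time to evaluate its hypothesis.

\paragraph{Statistical Queries and LPN}
An SQ algorithm \cite{Kea98} asks for the means of $[-1,1]$-valued functions of $(\x,y)$ and receives them up to an additive tolerance. An LPN example with secret $S\subseteq[n]$ and noise rate $\nu$ is a pair $(\va,y)$. Here $\va$ is uniform in $\{\pm1\}^n$, and $y$ is $\chi_S(\va)$ flipped with probability $\nu$. The LPN problem is to distinguish such examples, for a uniformly random $S$, from uniform pairs, with constant advantage.

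\paragraph{Stable Laws}
Let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a unit-rate Poisson process, and put $\rho_i=\Gamma_i^{-1/\alpha}$. Since $\Gamma_i$ has a Gamma distribution with shape $i$, for fixed $q>0$ we have
\begin{equation}\label{eq:gamma}
\E\rho_i^q=O(i^{-q/\alpha})\qquad\text{for all } i>q/\alpha .
\end{equation}

\begin{fact}[{\cite{LWZ81}, see \cite[Section 1.4]{ST94}}]\label{fact:lepage}
Let $0<\alpha<2$. Let $\varepsilon_i$ be uniform signs and $W_i$ i.i.d.\ real variables with $\E|W_1|^\alpha<\infty$, all independent of each other and of $(\rho_i)$. Then $\sum_i\varepsilon_i\rho_iW_i$ converges almost surely. The sum is symmetric $\alpha$-stable with scale $c_\alpha(\E|W_1|^\alpha)^{1/\alpha}$, where $c_\alpha>0$ depends only on $\alpha$.
\end{fact}

\section{Polynomial Approximation Below Two Moments}

In this section we prove Theorem~\ref{thm:parity}. We fix $1\le p<2$ and put $\omega=e^{i\pi/4}$, so that $\omega^y=(1+iy)/\sqrt2$ for $y=\pm1$.

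\subsection{Polynomial Approximation: A Constant-Factor Saving}

\begin{lemma}\label{lem:base}
There are $\beta,\kappa\in(0,1/20)$ such that the following holds for all large $M$. Some complex polynomial $Q$ on $\{\pm1\}^M$, whose monomials all have degree in $[M/4,(1-\beta)M/2]$, satisfies
\[
\|Q-\omega^{y_1+\dots+y_M}\|_p\le e^{-\kappa M}.
\]
\end{lemma}

\begin{proof}
Let $\beta$ be small in terms of $p$. Put $s=\lceil\beta M\rceil$, $M'=M-2s$ and $r=\lfloor(M-s)/2\rfloor$. For integers $t\equiv N\pmod 2$, let $K^N_j(t)$ be the coefficient of $\zeta^j$ in the power series
\[
(1+\zeta)^{(N+t)/2}(1-\zeta)^{(N-t)/2}.
\]
If $y\in\{\pm1\}^N$ has sum $t$, then $K_j^N(t)=\sum_{|S|=j}\chi_S(y)$. Define
\[
q(t)=2^{-M'/2}\sum_{j\le r}i^jK_j^{M'}(t),\qquad E(t)=|q(t)-\omega^t| .
\]
Below, $t$ is a sum of $M$ uniform signs and $t'$ is a sum of $M'$ uniform signs. On the smaller cube, $q(t')$ is the Fourier truncation of $\omega^{t'}$ at level $r$. By Parseval's identity and Hoeffding's inequality,
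\begin{equation}\label{eq:small}
\E E(t')^2=\pr[\mathrm{Bin}(M',1/2)>M'/2+s/2]\le e^{-s^2/(2M)}.
\end{equation}

\emph{Coefficients on the larger cube.}
The series for $M'$ equals the series for $M$ times $(1-\zeta^2)^{-s}$. Hence
\[
K_j^{M'}=\sum_{0\le u\le j/2}\binom{u+s-1}{s-1}K^M_{j-2u}.
\]
So $q(y_1+\dots+y_M)$ has degree at most $r\le(1-\beta)M/2$. Each of its Fourier coefficients has modulus at most
\[
2^{-M'/2}\sum_{0\le u\le r/2}\binom{u+s-1}{s-1}\le2^{-M/2}\Lambda,\qquad\text{where }\Lambda=2^s\binom Ms .
\]
Since $\Lambda\le(2eM/s)^s$, for small $\beta$ we have $\Lambda\le e^{(1/p-1/2)M/16}\le e^{M/32}$. By Parseval's identity, $\|q(t)\|_2\le\Lambda$. In the same way, the part of $q$ of degree below $M/4$ has $L_2$ norm at most $\Lambda e^{-M/16}\le e^{-M/32}$. Let $Q$ be $q$ with this part removed. It remains to show that $\|E(t)\|_p=e^{-\Omega(M)}$.

\emph{The tails.}
We have $\pr[|t|>M/2]\le2e^{-M/8}$. By H\"older's inequality,
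\[
\|E(t)\ind\{|t|>M/2\}\|_p\le(\Lambda+1)(2e^{-M/8})^{1/p-1/2}=e^{-\Omega(M)}.
\]

\emph{The center.}
Let $\pi_N$ be the law of a sum of $N$ uniform signs. We may assume $M'\ge0.9M$. For $|t|\le M/2$ and $N=M'+2,M'+4,\dots,M$,
\[
\frac{\pi_N(t)}{\pi_{N-2}(t)}=\frac{N(N-1)}{N^2-t^2}\le\frac1{1-t^2/N^2}\le e^{2t^2/M'^2}.
\]
Thus $\pi_M(t)\le e^{2st^2/M'^2}\pi_{M'}(t)$ in this range. Let $\ell=2/(2-p)$. H\"older's inequality gives
\[
\E\big[E(t)^p\ind\{|t|\le M/2\}\big]\le\big(\E E(t')^2\big)^{p/2}\Big(\E e^{2\ell st'^2/M'^2}\Big)^{1/\ell}.
\]
For small $\beta$ we have $2\ell s/M'\le1/4$, and a sum of signs satisfies $\E e^{t'^2/(4M')}\le\sqrt2$. By \eqref{eq:small}, the right side is at most $2e^{-p\beta^2M/4}$.
\end{proof}

From now on $\beta$ and $\kappa$ are fixed, and $m$ is a sufficiently large even constant. Define
\[
b(y)=\sqrt2\cos\Big(\frac\pi4(1+y_1+\dots+y_m)\Big),\qquad y\in\{\pm1\}^m .
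\]
This is a standard symmetric bent function. It takes values $\pm1$ because $1+\sum_iy_i$ is odd. Its Fourier coefficients are $\hat b(S)=2^{-m/2}\sqrt2\,\mathrm{Re}(\omega i^{|S|})=\pm2^{-m/2}$.

\begin{lemma}\label{lem:batch}
Let $N\ge1$ and $M=mN$. Let $b^{\otimes N}$ be the product of $N$ copies of $b$ on disjoint variables. Some real polynomial $Q$, whose monomials all have degree in $[M/4,(1-\beta)M/2]$, satisfies $\|Q-b^{\otimes N}\|_p\le2^{N/2}e^{-\kappa M}$.
\end{lemma}

\begin{proof}
Write $b=(\omega^{1+t}+\omega^{-1-t})/\sqrt2$, where $t=\sum_iy_i$. Then $b^{\otimes N}$ is a sum of $2^N$ terms. Each term is a constant of modulus $2^{-N/2}$ times the function of Lemma~\ref{lem:base} with some variables negated. Approximate each term and take the real part.
\end{proof}

\subsection{Polynomial Approximation: Both Ends of the Spectrum}

\begin{proposition}\label{prop:both}
There is $c>0$ such that, for all large $n$, some $g:\{\pm1\}^n\to\{\pm1\}$ and some real polynomial $P$ satisfy
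\[
I(g)\ge n-n^{1-c},\qquad\deg P\le n^{1-c},\qquad\|g-P\|_p\le e^{-\sqrt n}.
\]
\end{proposition}

\paragraph{The Construction}
Consider a forest of complete $m$-ary trees. Each leaf $v$ carries an input variable $z_v$. Each non-root node $v$ carries an auxiliary sign $r_v$. For now all these variables are independent and uniform, and norms are taken over both $z$ and $r$. Degree and influence refer to $z$ only.

For a node $v$ and an integer $j$ we define a $\pm1$-valued function $G_v^j$. At a leaf, $G_v^j=z_v$ if $j>0$, and $G_v^j=1$ otherwise. If $v$ has children $v_1,\dots,v_m$, set
\begin{equation}\label{eq:rec}
G_v^j=b(y_{v_1},\dots,y_{v_m})\prod_{i=1}^mG_{v_i}^{j-1},\qquad\text{where } y_w=r_wG_w^{j+1}G_w^{j-1}.
\end{equation}
The functions $G_w^{j\pm1}$ depend only on the leaves of the subtree of $w$ and on the signs strictly below $w$. Because of the factor $r_w$, the values $y_w$ at distinct nodes of one height are therefore independent uniform signs.

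For a set $B$ of nodes of one height, write $G_B^j=\prod_{v\in B}G_v^j$. For $S\subseteq B$ we have
\begin{equation}\label{eq:select}
\chi_S(y)\,G_B^{j-1}=\chi_S(r)\,G_S^{j+1}\,G_{B\setminus S}^{j-1}.
\end{equation}
So a monomial in $y$ selects the nodes at which the counter $j$ goes up.

Let $X_1,X_2,\dots$ be i.i.d.\ signs of mean $\mu$, and put $W^\mu_\ell(j)=\pr[j+X_1+\dots+X_\ell>0]$. This is nondecreasing in $j$, and
\begin{equation}\label{eq:walk}
W_\ell^\mu(j)=\frac{1+\mu}2\,W^\mu_{\ell-1}(j+1)+\frac{1-\mu}2\,W^\mu_{\ell-1}(j-1).
\end{equation}

\begin{lemma}[Influence Follows the Fair Walk]\label{lem:fair}
If $v$ has height $\ell$, then $\E_rI(G_v^j)=m^\ell W_\ell^0(j)$.
\end{lemma}

\begin{proof}
Call the left side $J_\ell(j)$. Expand $G_v^j$ in both $z$ and $r$. Then $J_\ell(j)$ is the mean $z$-degree of a monomial drawn with probability equal to its squared coefficient. The claim is clear for $\ell=0$.

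Let $B$ be the set of children of $v$. By \eqref{eq:rec} and \eqref{eq:select},
\[
G_v^j=\sum_{S\subseteq B}\hat b(S)\chi_S(r)G_S^{j+1}G_{B\setminus S}^{j-1}.
\]
Different terms have disjoint Fourier supports, because of the factor $\chi_S(r)$. Each term is $\pm2^{-m/2}$ times a product of $\pm1$-valued functions on disjoint variables. Therefore
\[
J_\ell(j)=2^{-m}\sum_S\Big(|S|J_{\ell-1}(j+1)+(m-|S|)J_{\ell-1}(j-1)\Big)=\frac m2\big(J_{\ell-1}(j+1)+J_{\ell-1}(j-1)\big).
\]
Now use \eqref{eq:walk} and induction.
\end{proof}

\begin{lemma}[$L_p$ Degree Follows the Biased Walk]\label{lem:biased}
Let $B$ be a set of $N\ge1$ nodes of height $\ell$, and let $j$ be an integer. There is a real polynomial $P$, in the leaves of the subtrees of $B$ and the signs strictly below $B$, such that
\[
\deg P\le Nm^\ell W_\ell^{-\beta}(j)\qquad\text{and}\qquad\|P-G_B^j\|_p\le e^{-\kappa mN/2}.
\]
\end{lemma}

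\begin{proof}
We use induction on $\ell$, for all $B$ and $j$ at once. For $\ell=0$ take $P=G_B^j$.

For $\ell\ge1$, let $B'$ be the set of the $M=mN$ children of nodes in $B$. Then $G_B^j=b^{\otimes N}(y)G_{B'}^{j-1}$, and $y$ is uniform on $\{\pm1\}^{B'}$. Let $Q$ be given by Lemma~\ref{lem:batch}. By \eqref{eq:select}, $G_B^j$ is within $2^{N/2}e^{-\kappa M}$ in $L_p$ of
\begin{equation}\label{eq:expand}
Q(y)G_{B'}^{j-1}=\sum_S\hat Q(S)\chi_S(r)\,G_S^{j+1}G_{B'\setminus S}^{j-1}.
\end{equation}
In every nonzero term, both $S$ and $B'\setminus S$ have at least $M/4$ nodes. By induction, the factors $U=G_S^{j+1}$ and $V=G_{B'\setminus S}^{j-1}$ have approximations $\tilde U,\tilde V$ with error at most $\delta=e^{-\kappa mM/8}$. The pairs $(U,\tilde U)$ and $(V,\tilde V)$ depend on disjoint variables, and $|U|=|V|=1$. Hence
\[
\|\tilde U\tilde V-UV\|_p\le\|\tilde U-U\|_p+\|\tilde V-V\|_p+\|\tilde U-U\|_p\|\tilde V-V\|_p\le3\delta .
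\]
Let $P$ be \eqref{eq:expand} with these replacements. For large $m$ we have $|\hat Q(S)|\le\|Q\|_p\le2$. Therefore
\[
\|P-G_B^j\|_p\le2^{N/2}e^{-\kappa M}+6\cdot2^Me^{-\kappa mM/8}\le e^{-\kappa M/2},
\]
where the last step holds for all $N\ge1$ once $m$ is large in terms of $\kappa$.

The term indexed by $S$ has degree at most
\[
m^{\ell-1}\Big(|S|\,W_{\ell-1}^{-\beta}(j+1)+(M-|S|)\,W_{\ell-1}^{-\beta}(j-1)\Big).
\]
This is nondecreasing in $|S|$, and $|S|\le(1-\beta)M/2$. By \eqref{eq:walk} it is at most $m^{\ell-1}MW_\ell^{-\beta}(j)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:both}]
Take $N=\lfloor n/m^L\rfloor$ trees of height $L=\lfloor\frac12\log_mn\rfloor$. Then $N\ge\lfloor\sqrt n\rfloor$, and fewer than $\sqrt n$ of the $n$ variables are unused. Let $B$ be the set of roots, let $j=\lceil\beta L/2\rceil$, and put $g=G_B^j$. By Hoeffding's inequality,
\[
1-W_L^0(j)\le e^{-\beta^2L/8}\qquad\text{and}\qquad W_L^{-\beta}(j)\le e^{-\beta^2L/8}.
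\]
Since $m$ is constant, $e^{-\beta^2L/8}=n^{-\Omega(1)}$.

Influence is additive over products of Boolean functions on disjoint variables. So Lemma~\ref{lem:fair} gives $\E_r[n-I(g)]\le\sqrt n+n^{1-\Omega(1)}$. Lemma~\ref{lem:biased} gives $P$ of degree $n^{1-\Omega(1)}$ with $\E_r\E_z|P-g|^p\le e^{-p\kappa mN/2}$. Both random quantities are nonnegative. By Markov's inequality, some fixed $r$ makes each of them at most three times its bound. Taking $m\ge4/\kappa$ makes the error at most $e^{-\sqrt n}$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:parity}]
Take $g$, $P$ and $c$ from Proposition~\ref{prop:both}, and let $f=g\cdot\Par$. Multiplication by $\Par$ complements Fourier sets, so $I(f)=n-I(g)\le n^{1-c}$. Let $P'$ be the Fourier truncation of $f$ at level $n^{1-c/2}$. Then $\|f-P'\|_p\le\|f-P'\|_2\le n^{-c/4}$. Since $|f+g|/2=\ind\{\Par=1\}$, the polynomial $H=(P+P')/2$ proves the theorem with $c/4$ in place of $c$.
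\end{proof}

\section{Hardness of Smoothed Agnostic Learning}

\subsection{Embedding Parities}\label{sec:embed}

Fix an exponent $p\in[1,2)$, and let $c_0\in(0,1)$ be the constant of Theorem~\ref{thm:parity}. Given a large $d$, define $n$ by
\[
n^{1-c_0/2}\le\log d<(n+1)^{1-c_0/2}.
\]
Every large $n$ arises in this way. There are fewer than $d$ monomials of degree at most $2n^{1-c_0}$ in $\va\in\{\pm1\}^n$. Let $\phi(\va)\in\R^d$ list these monomials, each multiplied by $d^2$, followed by zeros.

Every polynomial $F$ of degree at most $2n^{1-c_0}$ with $\|F\|_2\le d^2$ equals $\vu\cdot\phi(\va)$ for a \emph{unit} vector $\vu$. To see this, divide the coefficients of $F$ by $d^2$ and put the missing norm in the last coordinate.

Call a secret $S\subseteq[n]$ \emph{typical} if $|S|\ge n/3$. All but an $o(1)$ fraction of secrets are typical. For typical $S$, apply Theorem~\ref{thm:parity} to the coordinates in $S$. This gives $H_S$ with
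\begin{equation}\label{eq:HS}
\big\|\,|H_S|-\ind\{\chi_S=1\}\,\big\|_p=o(1),
\end{equation}
uniformly in $S$. In particular $\|H_S\|_p\le1$ for large $n$. So the coefficients of $H_S$ are at most $1$ in absolute value, and $\|H_S\|_\infty\le d$. Hence each of $H_S$ and $H_S^2$ is the projection of $\phi$ on a unit vector.

The next lemma is the usual argument for parities \cite{Kea98,BFJKMR94}, applied after a transformation of the examples.

\begin{lemma}\label{lem:reduction}
Let $\mathcal R$ be a randomized map from pairs $(\va,y)$ to labeled examples in $\R^d$. Suppose that for every $\delta>0$ it can be simulated to total variation error $\delta$ in time $\poly(d,1/\delta)$. Let $D_S$ be the image under $\mathcal R$ of an LPN example with secret $S$ and a constant noise rate $\nu>0$. Let $D_{\mathrm{null}}$ be the image of a uniform pair.

Suppose that every hypothesis has error at least $e_0$ under $D_{\mathrm{null}}$. Then achieving error $e_0-1/d$ under $D_S$ for all typical $S$ is hard.
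\end{lemma}

\begin{proof}
Take $c=c_0/8$ in Definition~\ref{def:hard}. Then $\log d\le\log\mathcal T\le(n+1)^{1-3c}$.

\emph{Statistical queries.}
For a query $\psi$, write $\E_{\mathcal R}\psi(\mathcal R(\va,y))=\psi_0(\va)+y\psi_1(\va)$, where $|\psi_1|\le1$. Then
\[
\E_{D_S}\psi-\E_{D_{\mathrm{null}}}\psi=(1-2\nu)\hat\psi_1(S).
\]
By Parseval's identity, this exceeds $2^{-n/3}$ in absolute value for at most a $2^{-n/3}$ fraction of secrets.

Fix the coins of an algorithm that makes $\mathcal T$ queries of tolerance $1/\mathcal T$. Answer every query according to $D_{\mathrm{null}}$, and treat the error of the output as one more query. For all but a $(\mathcal T+1)2^{-n/3}=o(1)$ fraction of secrets, all answers are valid for $D_S$ and the output has error at least $e_0-2^{-n/3}>e_0-1/d$. Averaging over the coins, the algorithm fails with probability $1-o(1)$ on some typical secret.

\emph{LPN.}
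Pass the given examples through $\mathcal R$ and run the learner with time limit $\mathcal T$. Estimate the error of its hypothesis to within $1/(3d)$, with confidence $0.99$, on $O(d^2)$ fresh examples. Accept if the estimate is below $e_0-1/(2d)$. Uniform pairs are accepted with probability at most $0.01$, and LPN examples with probability at least $0.6$. Simulating $\mathcal R$ with error $(d\mathcal T)^{-3}$ changes these probabilities by $o(1)$. The runtime is $\poly(\mathcal T)\le2^{n^{1-c}}$.
\end{proof}

\subsection{Hardness: Bounded Moments}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}, Part 1]
Take $\mathcal R(\va,y)=(\phi(\va),y)$, $\nu=\eta/3$ and $e_0=1/2$. A bound of $1$ on a moment implies the same bound on all lower moments. So we may assume $k/2\le p<k$.

For slabs, use Section~\ref{sec:embed} with exponent $p$. Choose $\vu$ with $\vu\cdot\phi=H_S$, and let $f(\x)=\sign(|\vu\cdot\x|-1/2)$. For halfspaces, use exponent $2p$. Choose $\vu$ with $\vu\cdot\phi=H_S^2$, and let $f(\x)=\sign(\vu\cdot\x-1/2)$.

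In both cases $\E|\vu\cdot\x|^p\le1$. By \eqref{eq:HS}, with probability $1-o(1)$ the value $|\vu\cdot\x|$ differs from $\ind\{\chi_S(\va)=1\}$ by less than $1/4$. Therefore
\[
\err_\sigma(f)\le\nu+\pr[\sigma|\vu\cdot\z|>1/4]+o(1)\le\eta/3+2e^{-1/(32\sigma^2)}+o(1)\le\eta .
\]
So $D_S$ is a $(p,\sigma,\eta)$-instance for every typical $S$, and Lemma~\ref{lem:reduction} applies.
\end{proof}

Part 2 is proved in Appendix~\ref{app:upper}.

\subsection{Hardness: Stable Marginals}

Fix $0<\alpha<2$, and use Section~\ref{sec:embed} with an exponent $p\in(\max\{1,\alpha\},2)$. Let $\tau\ge1$ be a large constant. We define a map $\mathcal R$ on input $(\va_1,y_1)$. It draws, independently, the sequence $(\rho_i)$, uniform signs $\varepsilon_i$, uniform points $\va_2,\va_3,\dots\in\{\pm1\}^n$, and a vector $\boldsymbol\xi\in\R^d$ of i.i.d.\ symmetric $\alpha$-stable variables of scale $1$. It outputs
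\begin{equation}\label{eq:stable}
\x=\sum_{i\ge1}\varepsilon_i\rho_i\phi(\va_i)+d^{-1/\alpha}\boldsymbol\xi,
\qquad
y=\begin{cases}y_1&\text{if }\rho_1>\tau,\\-1&\text{otherwise.}\end{cases}
\end{equation}
By Fact~\ref{fact:lepage}, every projection of $\x$ is a sum of two independent symmetric $\alpha$-stable variables. So $\x$ is symmetric $\alpha$-stable, and its law $D_\x$ does not depend on the secret.

Let $\lambda=\pr[\rho_1>\tau]=1-e^{-\tau^{-\alpha}}\ge\tau^{-\alpha}/2$. Under $D_{\mathrm{null}}$, the label is uniform and independent of $\x$ on the event $\rho_1>\tau$. Hence every hypothesis has error at least $\lambda/2$ under $D_{\mathrm{null}}$.

\begin{lemma}\label{lem:sim}
The map \eqref{eq:stable} can be simulated to total variation error $\delta$ in time $\poly(d,1/\delta)$.
\end{lemma}

\begin{proof}
Keep the first $J>2/\alpha$ terms of the series, and let $\vv$ be the remainder. We have $\|\phi\|_2^2\le d^5$. So \eqref{eq:gamma} gives $\E\|\vv\|_2^2=O(d^5J^{1-2/\alpha})$, and hence $\E\|\vv\|_1=O(d^3J^{1/2-1/\alpha})$.

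A symmetric stable density is bounded and unimodal. Shifting it by $h$ therefore moves it by $O(|h|)$ in total variation. Condition on everything except $\boldsymbol\xi$, which fixes the label. Dropping $\vv$ then changes the law of $\x$ by $O(d^{1/\alpha}\|\vv\|_1)$. The expectation of this is at most $\delta$ for some $J=\poly(d,1/\delta)$.
\end{proof}

\begin{lemma}\label{lem:complete}
Fix $\sigma\ge0$ and $\delta>0$. There is a constant $\tau$ such that the following holds for all large $d$ and all typical $S$. Let $\vu$ be a unit vector with $\vu\cdot\phi=H_S$. Then $D_\x$ has scale $\Theta_\alpha(1)$ along $\vu$, and under $D_S$,
\[
\err_\sigma\big(\sign(|\vu\cdot\x|-\tau)\big)\le(\nu+\delta)\lambda,
\qquad
\err_\sigma\big(\sign(\vu\cdot\x-\tau)\big)\le(1/4+\nu+\delta)\lambda .
\]
\end{lemma}

\begin{proof}
Write $H=H_S$. The variable $d^{-1/\alpha}\vu\cdot\boldsymbol\xi$ has scale $d^{-1/\alpha}\|\vu\|_\alpha\le d^{-1/2}$. By \eqref{eq:HS} and $p>\alpha$, we have $\E|H|^\alpha\to1/2$. So Fact~\ref{fact:lepage} gives the claim about the scale.

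\emph{The smaller jumps.}
Write $\vu\cdot(\x+\sigma\z)=\varepsilon_1\rho_1H(\va_1)+Z$, where
\[
Z=\sum_{i\ge2}\varepsilon_i\rho_iH(\va_i)+d^{-1/\alpha}\vu\cdot\boldsymbol\xi+\sigma\vu\cdot\z .
\]
Choose $q$ with $\alpha<q<\min\{p,2\alpha\}$. Then $\|H\|_q\le1$. Averaging first over the signs and using $q\le2$,
\[
\E\Big|\sum_{i\ge2}\varepsilon_i\rho_iH(\va_i)\Big|^q\le\E\Big(\sum_{i\ge2}\rho_i^2H(\va_i)^2\Big)^{q/2}\le\sum_{i\ge2}\E\rho_i^q=O(1).
\]
The last step uses \eqref{eq:gamma} and $1<q/\alpha<2$. Hence, for fixed $\theta\in(0,1/4)$ and $\tau$,
\[
\pr[|Z|>\theta\tau]\le O((\theta\tau)^{-q})+o(1).
\]
Here the implied constant depends only on $\alpha$, $q$ and $\sigma$, and $o(1)$ is as $d\to\infty$.

\emph{The largest jump.}
Let $B=\ind\{\chi_S(\va_1)=1\}$ and $\varsigma=\varepsilon_1\sign(H(\va_1))$. The sign $\varsigma$ is uniform and independent of $(\rho_1,\va_1,y_1)$. By \eqref{eq:HS}, the difference $\varepsilon_1\rho_1H(\va_1)-\varsigma\rho_1B$ tends to zero in probability. Let $\mathcal G$ be the event that
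\[
|\vu\cdot(\x+\sigma\z)-\varsigma\rho_1B|\le2\theta\tau\qquad\text{and}\qquad|\rho_1-\tau|>2\theta\tau .
\]
The density of $\rho_1$ at $t$ is at most $\alpha t^{-\alpha-1}$. Therefore
\[
\pr[\mathcal G^c]\le O((\theta\tau)^{-q})+O(\theta\tau^{-\alpha})+o(1).
\]
Since $q>\alpha$, this is at most $\delta\lambda$ if we take first $\theta$ small, then $\tau$ large, and then $d$ large.

\emph{The errors.}
On $\mathcal G$, the slab predicts $+1$ at $\x+\sigma\z$ exactly when $\rho_1>\tau$ and $B=1$. So it errs only if $\rho_1>\tau$ and $y_1$ was flipped, which has probability $\nu\lambda$. On $\mathcal G$, the halfspace differs from the slab only if $\rho_1>\tau$, $B=1$ and $\varsigma=-1$. This has probability $\lambda/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
For halfspaces, choose $\delta>0$ with $C(1/4+2\delta)\le1/2-2\delta$. This is possible because $C<2$. For slabs, choose $\delta>0$ with $2C\delta\le1/2-2\delta$. Set $\nu=\delta$, take $\tau$ from Lemma~\ref{lem:complete}, and let $\epsilon=\delta\lambda$. For every typical $S$ and large $d$,
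\[
C\cdot\opt_\sigma+\epsilon\le\lambda/2-\delta\lambda\le\lambda/2-1/d .
\]
The bound on $\opt_\sigma$ is witnessed by a direction of scale $\Theta_\alpha(1)$. Now apply Lemmas~\ref{lem:sim} and~\ref{lem:reduction} with $e_0=\lambda/2$.
\end{proof}

\section{Applications and Connections with Other Models}

We prove Corollary~\ref{cor:apps}. Use the map \eqref{eq:stable} with an index $\alpha\in(p,2)$. The direction $\vu$ of Lemma~\ref{lem:complete} has constant scale, so $\E|\vu\cdot\x|^p=O(1)$.

\paragraph{Learning with Margin}
Run the proof of Lemma~\ref{lem:complete} with $\sigma=0$, and take $\tau\ge\gamma/\theta$. Strengthen the second condition of $\mathcal G$ to $|\rho_1-\tau|>3\theta\tau$, which changes only a constant in the bound on $\pr[\mathcal G^c]$. On $\mathcal G$ we now have $|\vu\cdot\x-\tau|>\theta\tau\ge\gamma$. So the halfspace has $\gamma$-margin error at most $(1/4+\nu+\delta)\lambda$. The proof of Theorem~\ref{thm:stable} then gives Part~1.

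\paragraph{Smoothed and Anti-concentrated Distributions}
Modify $\mathcal R$ to output $(\x+\gamma\z,y)$. The error of a concept under the new distribution is its $\gamma$-smoothed error under the old one. The bound $\lambda/2$ under $D_{\mathrm{null}}$ and Lemma~\ref{lem:sim} are unaffected. So the proof of Theorem~\ref{thm:stable} with $\sigma=\gamma$ gives Part~2.

\section{Conclusion and Open Problems}

We showed that smoothed agnostic learning needs a tail assumption, and that no moment of order below two is enough. This determines the critical number of moments for halfspaces and slabs with low noise. For error $\opt_\sigma+\epsilon$ it answers only part of the question of \cite{CKKMS24}. We list three problems that remain.

First, what happens between finite variance and Carleman's condition? We prove nothing in this range, and our embedding of parity cannot reach it. If $\|H\|_2\le1$ and $\varphi$ is $1$-Lipschitz, then $I(\varphi(H))\le I(H)\le\deg H$. So the correlation of $\varphi(H)$ with parity is at most $\sqrt{\deg(H)/n}$.

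Second, all projections of our hard marginals have the same shape, but their scales differ by factors polynomial in $d$. For Gaussian marginals such differences are harmless. Is smoothed learning still hard if the scale is bounded in every unit direction?

Third, our lower bounds are quasi-polynomial. Does agnostic learning of halfspaces under stable marginals admit a quasi-polynomial algorithm at constant accuracy?

\appendix
\section{Efficient Algorithms Above the Threshold}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}, Part 2]
Draw $O(d^2/\epsilon^2)$ examples. By linear programming, find a polynomial $q$ of degree at most $k$ that minimizes the empirical mean of the hinge loss $\max\{0,1-yq(\x)\}$. Output $\sign(q)$.

Suppose some polynomial of degree at most $k$ has expected hinge loss $\ell$. By Markov's inequality, the empirical minimum is at most $10\ell$ with probability $0.9$. The hinge loss dominates the zero-one loss, and signs of quadratics have VC dimension $O(d^2)$. So the output has error at most $10\ell+\epsilon$ with probability $2/3$. It remains to exhibit a polynomial with $\ell=O(\sigma^{-k}\eta^{1-k/p})$.

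Let $f$ and $\vu$ be as promised, and write $t=\vu\cdot\x$ and $F(t)=\pr_\z[f(\x+\sigma\z)=1]$. The function $F$ is $1/(2\sigma)$-Lipschitz. Call an example \emph{bad} if $y=1$ and $F(t)<3/4$, or if $y=-1$ and $F(t)>1/4$. Bad examples have probability at most $4\eta$.

For a halfspace, $F$ is increasing with $F(a)=1/2$, and we put $q=2(t-a)/\sigma$. For a slab, $F$ is a nondecreasing function of $|t-a|$ that tends to $1$. If $F(a)>1/4$, then every negative example is bad, and the constant $1$ has hinge loss at most $8\eta$. Otherwise $F(a\pm b')=1/2$ for some $b'\ge\sigma/2$, and we put
\[
q=\frac{2\big((t-a)^2-b'^2\big)}{\sigma b'} .
\]

In both cases, let $\Delta$ be the distance from $t$ to the nearest root of $q$. Then
\[
2\Delta/\sigma\le|q|\le4(1+\Delta/\sigma)^k .
\]
An example that is not bad has $\Delta\ge\sigma/2$ and $\sign(q)=y$, so its hinge loss is zero.

If all roots of $q$ lie outside $[-\eta^{-1/p},\eta^{-1/p}]$, then $\sign(q)$ is constant except with probability $\eta$. In that case one of the constants $\pm1$ has hinge loss at most $10\eta$. Otherwise $\Delta\le|t|+\eta^{-1/p}$. Since $\E|t|^p\le1$, H\"older's inequality bounds the hinge loss of $q$ by
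\[
\E\big[\ind\{\text{bad}\}(1+|q|)\big]\le O(\sigma^{-k})\Big(\E\big[\ind\{\text{bad}\}|t|^k\big]+\eta^{1-k/p}\Big)=O(\sigma^{-k}\eta^{1-k/p}).\qedhere
\]
\end{proof}

\end{document}
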